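# The Exponential Price of Positive Definiteness in Kernel Embeddings of Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Features computed from each distribution separately allow learning from $N$ distributions in time linear in $N$. Known features for the total variation, Hellinger and Jensen–Shannon distances between densities require smoothness, and work exponential in the dimension $\ell$. We determine the optimal cost when a density is accessed through its one-dimensional conditionals. For every homogeneous density distance, Euclidean features with error $\varepsilon$ take $\exp(\Theta(\varepsilon^{-1/2}\log^{3/2}\ell))$ queries, with no assumptions on the densities. The exponential dependence on accuracy comes from positive definiteness. If some features may carry a negative sign, $(1/\varepsilon)^{O(\log^{3/2}\ell)}$ queries suffice. For binary sequences at accuracy $\ell^{-2}$, Euclidean features need $2^{\Theta(\ell)}$ queries, while signed features need only quasi-polynomially many.

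## Introduction

Kernel methods on distributions become expensive when every pair of inputs must be compared. Sutherland, Oliva, Póczos and Schneider (2015) avoid this for a family of information-theoretic distances $d$. They map each density $p$ on $[0,1]^\ell$ to a vector $A(p)$ with $\|A(p)-A(q)\|^2\approx d^2(p,q)$, and then apply random Fourier features. The resulting Gram matrix has low rank and is automatically positive semidefinite. Pairwise estimates, by contrast, usually need to be repaired.

Their map projects onto a tensor-product basis, of size $10^\ell$ in their experiments. For data with $\ell=512$ they therefore embed each coordinate separately, and they suggest high-dimensional density estimators and MCMC as a way forward. Yet comparing two given densities is easy in any dimension: one samples from their mixture and averages a bounded function of the likelihood ratio. How much more does it cost to embed a density without knowing what it will be compared with?

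We answer this question for densities whose conditionals $p(x_t\mid x_1,\dots,x_{t-1})$ can be queried. These include product-kernel density estimates, Gaussian mixtures and autoregressive models. We give an embedding whose cost is quasi-polynomial in $\ell$ and exponential in $\varepsilon^{-1/2}$. We prove that its exponent is optimal in both parameters at once, however many features are allowed.

We also show that a difference of two squared Euclidean distances needs only $\log(1/\varepsilon)$ in the exponent in place of $\varepsilon^{-1/2}$. Guaranteeing positive semidefiniteness in advance can thus be exponentially more expensive than computing accurate features.

## Related Work

**Approximate embeddings.** Rahimi and Recht (2007) introduced random Fourier features. The spirals of Fuglede (2005) give features for information distances between histograms (Vedaldi and Zisserman 2010; Abdullah et al. 2015) and between smooth densities (Sutherland et al. 2015). These methods process every bin or basis function. Learning with indefinite kernels is studied by Ong et al. (2004). We know of no earlier separation between the costs of definite and indefinite features for the same distance.

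**Comparing and sampling distributions.** Pairwise estimation with oracle access is treated by Canonne and Rubinfeld (2014) and, for autoregressive models, by Price et al. (2026). Our use of shared random points comes from coordinated sampling (Broder 1997; Kleinberg and Tardos 2002), which Daliri et al. (2024) apply to language models token by token. Our sampler is a branching particle system (Del Moral 2004). Its squared-cosine window also appears in the rounding scheme of Kindler et al. (2008). Our signed features use the extrapolation idea behind higher-order smoothing kernels.

**Private counting.** Our dyadic schedule is modeled on the binary tree mechanism (Dwork et al. 2010; Chan et al. 2010). Bairaktari et al. (2026) and Harrison and Leeman (2026) proved that mechanism optimal. We borrow from the former the idea of accumulating the range of a sequence along a tree, inequality (10) below.

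## Embedding Densities Through Their Conditionals

The construction has three steps.

1. We attach auxiliary variables to $p$ that keep its partial densities bounded and barely change distances.
2. We evaluate the resulting density on a shared random forest, where its support is small.
3. We turn the weights on the leaves into Euclidean or signed features.

### Distances and Queries

By Fuglede's theorem, which we take as the definition, a homogeneous density distance (HDD) is a constant multiple of

$$d^2(p,q)=\tfrac12\,\mathbb E_\lambda\int\big|p^{\frac12+i\lambda}-q^{\frac12+i\lambda}\big|^2=1-\int\sqrt{pq}\;\chi\Big(\log\frac pq\Big),$$

where $\lambda$ is a real random variable and $\chi(u)=\mathbb E\cos\lambda u$. Squared Hellinger distance $H^2$ has $\chi=1$, and total variation has $\chi(u)=e^{-|u|/2}$. The Jensen–Shannon divergence in bits is another example. Always $H^2\le d^2\le2$.

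A *query* names a prefix $x_{<t}$ and returns the univariate density $p(\cdot\mid x_{<t})$, which is defined for every prefix. An *embedding* reads a shared random seed $\omega$ and may toss private coins. It queries one density adaptively and outputs a vector $A(p)$ in a separable Hilbert space. It has error $\varepsilon$ if

$$\mathbb E\,\Big|\,\|A(p)-A(q)\|^2-d^2(p,q)\Big|\le\varepsilon\qquad\text{for all }p,q .$$

A *signed embedding* outputs a pair $(A^+,A^-)$ and uses the estimate $\|A^+(p)-A^+(q)\|^2-\|A^-(p)-A^-(q)\|^2$ instead.

The cost of an embedding is the supremum over $p$ of its expected number of queries. Let $Q(\ell,\varepsilon)$ and $Q^\pm(\ell,\varepsilon)$ be the optimal Euclidean and signed costs. Drawing a sample or evaluating $p(x)$ takes $\ell$ queries, so a pairwise estimate costs $O(\ell/\varepsilon^2)$.

### Flattening a Density

Pad with uniform coordinates so that $\ell=2^h$. List the $2\ell-1$ dyadic intervals of $\{1,\dots,\ell\}$ in post-order: left half, right half, then the interval itself. For $L\ge1$, define the density

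$$\phi_L(u)=L^{-1}\cos^2\Big(\frac{\pi u}{2L}\Big)\mathbf 1\{|u|<L\}.$$

Give each interval $I$ a real variable $y_I$. If $I=\{t\}$, put $m_I=p(x_t\mid x_{<t})$. If $I$ has halves $I',I''$, put $m_I=w_{I'}w_{I''}$. In both cases set

$$\zeta_I=y_I-\log m_I,\qquad w_I=\phi_L(\zeta_I)e^{-\zeta_I}.$$

When $m_I=0$ we read $\phi_L(\zeta_I)=w_I=0$. If $p(x)>0$, then $R_p(y\mid x)=\prod_I\phi_L(\zeta_I)$ is a density in $y$, under which the $\zeta_I$ are independent with law $\phi_L$. Since $w_I=m_I\phi_L(\zeta_I)e^{-y_I}$, induction gives

$$w_I=p(x_I\mid x_{<I})\prod_{J\subseteq I}\phi_L(\zeta_J)e^{-y_J}.\tag{1}$$

### A Shared Random Forest

The forest has $M$ roots and depth $2\ell-1$. The children of each node at depth $j-1$ form an independent Poisson process. Its intensity is $dx_t\,e^{y_I}dy_I$ if the $j$th interval is $I=\{t\}$, and $e^{y_I}dy_I$ otherwise. Each node records all variables on its path.

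A node $v$ at depth $j$ has weight $w_p(v)=M^{-1}\prod_Jw_J$, where $J$ ranges over the maximal intervals among the first $j$. There are at most $h+1$ of these. Descendants of a node of weight zero have weight zero. We can therefore list the nodes of positive weight from the top down, with at most one query each.

### Euclidean and Signed Features

For $j\ge1$, define the unit vector

$$u_j(p,x)=\big[\lambda\mapsto p(x)^{i\lambda}\big]\otimes\sqrt{R_p(\cdot\mid x)}^{\ \otimes(j-1)},$$

whose first factor lies in $L_2$ of the law of $\lambda$. Let

$$A_j(p)=\Big(\sqrt{w_p(v)/2}\;\,u_j(p,x_v)\Big)_{v\text{ a leaf}}.$$

The Euclidean features are $A_1$. The signed features of order $k$ are the vectors $\binom kj^{1/2}A_j$ for $1\le j\le k$, with odd $j$ placed in $A^+$ and even $j$ in $A^-$. They require no further queries. Finally, a shared Gaussian projection of each $A_j$ reduces the total number of real coordinates to $D$.

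### Summary and Complexity

Each density is processed by exploring its support in the forest, forming the $A_j$, and projecting. Lemma 7 shows that this takes at most $2\ell Me^{L(h+1)}$ queries in expectation. The forest can be generated lazily.

If the conditionals are bounded by $\rho$, point evaluations suffice. A singleton step then tests only the points with $y_I<L+\log\rho$, of which there are $\rho e^L$ in expectation. For $A_1$ one may also draw a single $\lambda$ per leaf, which leaves the analysis unchanged.

## Theory

Fix an HDD. The positive constants $c,C,\varepsilon_0$ depend only on it, and in Corollary 4 also on $\sigma$.

**Theorem 1.** *For all $\ell\ge5$ and $\varepsilon\le\varepsilon_0$,*

$$c\,\frac{\log^{3/2}\ell}{\sqrt\varepsilon}\ \le\ \log Q(\ell,\varepsilon)\ \le\ C\,\frac{\log^{3/2}\ell}{\sqrt\varepsilon}.$$

*The upper bound is attained with $D=O(\varepsilon^{-2})$ features whose expected squared distances are within a factor $1\pm\varepsilon$ of $d^2$.*

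**Theorem 2.** *For all $\ell\ge2$ and $\varepsilon\le1/2$,*

$$\log Q^\pm(\ell,\varepsilon)\le C\log^{3/2}\ell\cdot\log(1/\varepsilon).$$

*This is attained with $D=O(\varepsilon^{-4}\log(1/\varepsilon))$ features.*

Already in five dimensions, then, signed features have polynomial cost and Euclidean features have cost exponential in $\varepsilon^{-1/2}$. In fixed dimension the hard densities must be sharply peaked, since uniform Monte Carlo handles bounded ones. In high dimension the separation persists for conditionals bounded by $2$.

**Corollary 3.** *For distributions on $\{0,1\}^\ell$ with next-bit probability queries, and $\ell^{-2}\le\varepsilon\le\varepsilon_0$, the optimal Euclidean cost is*

$$\exp\Big(\Theta\big(\varepsilon^{-1/2}\log^{3/2}(2\ell\sqrt\varepsilon)\big)\Big).$$

*At $\varepsilon=\ell^{-2}$ it is $2^{\Theta(\ell)}$, while the signed cost is $\exp(O(\log^{5/2}\ell))$.*

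Approximating the kernel $K=\exp(-d^2/2\sigma^2)$ directly does not avoid the lower bound.

**Corollary 4.** *Let $Q_K$ be the optimal cost of unit-norm features $z$ with $\mathbb E|z(p)^{\mathsf T}z(q)-K(p,q)|\le\varepsilon$ for all $p,q$. For $\ell\ge5$ and $\varepsilon\le\varepsilon_0$,*

$$c\,\frac{\log^{3/2}\ell}{\sqrt\varepsilon\,\log(1/\varepsilon)}\le\log Q_K\le C\,\frac{\log^{3/2}\ell}{\sqrt\varepsilon}.$$

Informally, an embedding with few queries places its weight on few prefixes. Its log-weights along a typical path then stay in a window of width $O(\log Q)$. Accuracy requires the features to be almost unchanged when log-probability is moved from one coordinate of the path to another. A unit vector confined to a window of width $L$ moves by squared distance $\Omega(L^{-2})$ under a unit shift, which accounts for $\varepsilon^{-1/2}$. The same conflict occurs on $\log\ell$ scales, where both the errors and the widths add. This accounts for $\log^{3/2}\ell$.

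The appendices contain complete proofs.

## Discussion

We have determined the query cost of Euclidean features for every HDD, up to a constant factor in the exponent. The results concern embedding a given density; the error of estimating it from data is a separate matter. Our constants are large, and we make no claim about practical speed.

The separation favors repairing a Gram matrix after the features have been computed. Signed features estimate the positive semidefinite matrix $[1-d^2(p_i,p_j)]$ by one of rank at most $D+2$. Clipping its negative eigenvalues takes $O(ND^2)$ time and cannot increase the Frobenius error. The exact order of $\log Q^\pm$ remains open.

## Appendices

### Proofs of the Upper Bounds

**Setup.** Fix $p,q$. Where $p(x)q(x)>0$, let

$$\alpha(x)=\int\sqrt{R_p(y\mid x)R_q(y\mid x)}\,dy,\qquad \delta_I(x)=\log\frac{p(x_I\mid x_{<I})}{q(x_I\mid x_{<I})}.$$

For densities $r,r'$ and $u=\log(r/r')$, we have $(\sqrt r-\sqrt{r'})^2=4\sqrt{rr'}\sinh^2(u/4)$. Hence

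$$\int\sqrt{rr'}\,\log^2(r/r')\le8H^2(r,r').\tag{2}$$

**Flattening error.**

**Lemma 5.** *If $L^2\ge20(h+1)$, then $1-\alpha(x)\le7L^{-2}\sum_I\delta_I(x)^2$.*

*Proof.* Fix $x$. Let $H_I^2$ be the squared Hellinger distance between the laws of $(y_J)_{J\subseteq I}$ under $R_p$ and $R_q$. Let $r,r'$ be the two densities of $(y_J)_{J\subsetneq I}$. They factor over the halves of $I$, so $H^2(r,r')\le H_{I'}^2+H_{I''}^2$. For a singleton, take these three terms to be zero.

By (1), the two conditional laws of $y_I$ are translates of $\phi_L$ that differ by $\Delta=\delta_I+\log(r/r')$. Since $\|(\sqrt{\phi_L})'\|_2^2=\pi^2/(4L^2)$, their squared Hellinger distance is at most $\pi^2\Delta^2/(8L^2)$. Using (2),

$$H_I^2\le H^2(r,r')+\frac{\pi^2}{8L^2}\int\sqrt{rr'}\,\Delta^2\le\Big(1+\frac{2\pi^2}{L^2}\Big)\big(H_{I'}^2+H_{I''}^2\big)+\frac{\pi^2\delta_I^2}{4L^2}.$$

Unroll this recursion, using $(1+2\pi^2/L^2)^h\le e$ and $e\pi^2/4<7$. ∎

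**Lemma 6.** *If $L^2\ge20(h+1)$, then for every integer $k\ge1$,*

$$\int\sqrt{pq}\,(1-\alpha)\le\frac{56(h+1)}{L^2}H^2(p,q),\qquad \int\sqrt{pq}\,(1-\alpha)^k\le\Big(\frac{630k^2(h+1)}{L^2}\Big)^k.$$

*Proof.* Consider the intervals of one fixed length, and let $\mathcal A_t=\int\sqrt{p(x_{\le t})q(x_{\le t})}$. For $I=(s,t]$, integrate out $x_{>t}$ by Cauchy–Schwarz and apply (2) given $x_{\le s}$. This gives $\int\sqrt{pq}\,\delta_I^2\le8(\mathcal A_s-\mathcal A_t)$, which telescopes to $8H^2(p,q)$. Summing over the $h+1$ lengths and applying Lemma 5 proves the first claim.

For the second, again fix a length. Put $u_I=\log\cosh(\delta_I/2)$ and $U=\sum_Iu_I$. Then

$$\int\sqrt{pq}\,e^U\le\int\prod_I\frac{p(x_I\mid x_{<I})+q(x_I\mid x_{<I})}2=1.$$

Comparing derivatives shows that $\operatorname{arccosh}(e^u)\le\sqrt{2u}+u$. Thus $\delta_I^2\le16u_I+8u_I^2$, and $\sum_I\delta_I^2\le8(1+U)^2$. Since $(1+U)^{2k}\le(2k)!\,e^{1+U}$, this sum has norm at most $32ek^2\le90k^2$ in $L_k(\sqrt{pq}\,dx)$. Minkowski's inequality over the lengths and Lemma 5 finish the proof. ∎

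**Sampling error.**

**Lemma 7.** *Let $\Lambda=e^{L(h+1)}$. The expected number of nodes with $w_p(v)>0$ is at most $2\ell M\Lambda$. Moreover, $\|A_j(p)-A_j(q)\|^2$ has mean $1-\int\sqrt{pq}\,\chi(\log\frac pq)\,\alpha^j$ and variance at most $8\ell\Lambda/M$.*

*Proof.* By (1), $Mw_p(v)$ is the marginal density under $pR_p$ of the variables recorded at $v$, relative to the product of the intensities. The expected number of positive nodes at a given depth is therefore $M\,\mathbb E_{pR_p}\prod_Jw_J^{-1}$. The factors are independent, and each has mean $\int_{-L}^Le^u\,du\le e^L$. This proves the first claim. Also $w_J\le e^L$, so $w_p(v)\le\Lambda/M$.

The squared distance is the sum over leaves of

$$g=\tfrac12(w_p+w_q)-\sqrt{w_pw_q}\;\chi\Big(\log\frac pq\Big)\alpha^{j-1}\ \in\ [0,\,w_p+w_q].$$

Integrating against the intensity gives the mean.

For an internal node $v$, let $g(v)$ be the conditional mean of the sum over the leaves below $v$. Then $g(v)\le w_p(v)+w_q(v)\le2\Lambda/M$. The sums of $g$ over successive depths form a martingale. By the Poisson variance formula, its increment at depth $t$ has variance $\mathbb E\sum_{|v|=t}g(v)^2\le4\Lambda/M$. There are fewer than $2\ell$ increments. ∎

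**Final bounds.** Gaussian projection to $D'$ coordinates preserves the mean of a squared distance and has relative standard deviation $\sqrt{2/D'}$. Thus $M=O(\ell\Lambda/\eta^2)$ and $D'=O(\eta^{-2})$ give each squared distance a mean absolute deviation of at most $\eta$. The logarithm of the cost is $O(Lh+\log(1/\eta))$.

For Theorem 1, take $L^2=112(h+1)/\varepsilon$ and $\eta=\varepsilon/2$. By Lemma 6, the bias of $A_1$ is at most $\varepsilon H^2/2$, and $H^2\le\min(1,d^2)$.

For Theorem 2, take $k=\lceil\log_2(2/\varepsilon)\rceil$, $L=36k\sqrt{h+1}$ and $\eta=2^{-k-1}\varepsilon$. By the binomial theorem, the signed estimate has mean

$$1-\int\sqrt{pq}\;\chi\Big(\log\frac pq\Big)\big(1-(1-\alpha)^k\big).$$

Its bias is at most $2^{-k}\le\varepsilon/2$ by Lemma 6, and its mean absolute deviation is at most $2^k\eta=\varepsilon/2$. ∎

### Proof of the Lower Bound

**Setup.** Fix an embedding with error $\varepsilon$ and cost $Q$. In this section, let $n=4^h$ with $h\ge1$ and $n+1\le\ell$, and let $b=\varepsilon^{-1/2}$. Let $W$ be the least integer with $W\ge n^3e^{5b}$ such that $W+1$ is a power of two. Define

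$$c_b=\int e^{-u}\phi_b(u)\,du,\qquad \nu(u)=c_b^{-1}e^{-u}\phi_b(u),\qquad \tau(u)=c_b\,e^{u-2/n}/W.$$

Split $[0,1]$ into equal cells $0,1,\dots,W$. Sequences of at most $n$ nonzero cells form a $W$-ary tree, whose leaves we now denote by $x$. Give each edge $e$ a real label $s_e$. Give each sequence $u\in\{0,\dots,W\}^n$ a tag $\beta_u\in\{1,\dots,W\}$.

The density $p_{s,\beta}$ is uniform within cells and chooses the cells as follows.

- At an internal node it follows edge $e$ with probability $\tau(s_e)$, and otherwise enters cell $0$.
- A node *overflows* if these numbers sum to more than $1$, or if one exceeds $\varepsilon$. At such a node it enters cell $0$ surely.
- Once in cell $0$, it stays there through coordinate $n$.
- After the cell sequence $u$, coordinate $n+1$ lies in cell $\beta_u$. Later coordinates are uniform on $[0,1]$.

Let $P_s^*(u)$ be the probability of $u$, and let $P_s(x)=\prod_{e\in x}\tau(s_e)$. For a leaf, $P_s^*(x)=P_s(x)$ unless an ancestor overflows, in which case $P_s^*(x)=0$. We have

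$$d^2(p_{s,\beta},p_{s',\beta'})=1-\sum_uo_u(s,s')\mathbf 1\{\beta_u=\beta'_u\},\qquad o_u=\sqrt{P_s^*(u)P_{s'}^*(u)}\;\chi\Big(\log\frac{P_s^*(u)}{P_{s'}^*(u)}\Big),\tag{3}$$

and $\sum_u|o_u|\le1$.

Draw the tags independently and uniformly. Let $a_v(s,\omega)$ be the probability, over tags and private coins, that the embedding queries a prefix beginning with $v$. Before the first such query, no answer involves a label below $v$. Hence **$a_v$ does not depend on the labels below $v$**. Also, $a_v$ is nonincreasing along paths, and $\mathbb E_\omega\sum_{|v|=t}a_v\le Q$ for each $t$.

**Decomposition over leaves.** Below, $|\cdot|$ denotes a Hilbert norm at fixed $\omega$, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ also average over $\omega$.

**Lemma 8.** *There are vectors $f_x(s,\omega)$ such that, for all $s,s'$:*

1. *$\sum_x|f_x|^2\le C$ and $|f_x|\le Ca_x$.*
2. *$\|f_x(s)\|^2\le2P_s(x)$.*
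3. *$\sum|\langle f_x(s),f_x(s')\rangle-o_x(s,s')|\le C\varepsilon$, where the sum is over leaves with $|\log(P_s(x)/P_{s'}(x))|\le2$.*

*Proof.* Subtract from all outputs the output of one run on the uniform density, whose coins we add to $\omega$. Replace any result of squared norm above $3$ by zero. This happens with probability at most $\varepsilon$, so the outputs are now bounded and the error is $O(\varepsilon)$.

Average over the private coins, and write the result as $\sum_SA_S(s)$, its orthogonal (Efron–Stein) decomposition in the tags. Norms of these components include the average over tags. Put $f_x=\sqrt2A_{\{x\}}$. Bessel's inequality gives the first part of item 1. Whether a query reaches $x$ does not depend on $\beta_x$, and resampling $\beta_x$ changes the output only if one does. This gives the second part.

Fix a set $T$ of leaves and $\varrho\in[0,1]$. Form $\beta'$ by copying each $\beta_x$, $x\in T$, independently with probability $\varrho$, and drawing all other tags afresh. The expected inner product of the two outputs is $\sum_{S\subseteq T}\varrho^{|S|}\langle A_S(s),A_S(s')\rangle$. Their expected squared norms do not depend on $\varrho$. Accidental matches contribute at most $1/W\le\varepsilon$ to (3) in expectation. Subtracting the case $\varrho=0$ gives

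$$\Big|\,2\sum_{\emptyset\ne S\subseteq T}\varrho^{|S|}\langle A_S(s),A_S(s')\rangle-\varrho\sum_{x\in T}o_x(s,s')\Big|\le C\varepsilon.\tag{4}$$

Take $s=s'$, let $T$ contain all leaves, and subtract twice the case $\varrho=1/2$ from the case $\varrho=1$. This shows that $\sum\|A_S(s)\|^2\le C\varepsilon$ over sets $S$ of at least two leaves. By Cauchy–Schwarz, such sets contribute $O(\varepsilon)$ to (4) for all $s,s',T$. Taking $\varrho=1$ and choosing $T$ by the sign of the error, we obtain

$$\sum_x\big|\langle f_x(s),f_x(s')\rangle-o_x(s,s')\big|\le C\varepsilon.\tag{5}$$

Finally, set $f_x(s)$ to zero whenever $\|f_x(s)\|^2>2P_s^*(x)$. This gives item 2 and preserves item 1. By (5) with $s=s'$, the affected leaves have total $P_s^*$-mass $O(\varepsilon)$. For the leaves in item 3, $|o_x(s,s')|\le e\min\{P_s^*(x),P_{s'}^*(x)\}$. Item 3 follows. ∎

**Smoothing.** Draw base labels $m_e$ independently from $\nu$. Then $\mathbb E\sum_xP_m(x)=e^{-2}$. Let $\mathbb P$ be the law of $(m,x)$ obtained by weighting with $e^2P_m(x)$. Under $\mathbb P$, given $x$, the labels are independent, with law $\phi_b$ on the path to $x$ and law $\nu$ elsewhere.

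Let $\gamma$ be the law of independent $N(0,1/n)$ perturbations $\xi_e$ on all edges. Under $\mathbb P\otimes\gamma$, each $\tau(m_e+\xi_e)$ has second moment at most $Ce^{4b}/W^2$. At a node of the path, the off-path terms have total mean at most $e^{-3/(2n)}\le1-1/n$. Chebyshev's inequality and a union bound give

$$\Pr(\text{an ancestor of $x$ overflows under $m+\xi$})\le Cn(n^2+\varepsilon^{-2})e^{4b}/W\le C\varepsilon.\tag{6}$$

The path sum $\Xi=\sum_{e\in x}\xi_e$ is standard normal. It is independent of the component $\xi^\perp$ orthogonal to the indicator of the path, and $P_{m+\xi}(x)=e^\Xi P_m(x)$. Let $\gamma_x$ be $\gamma$ with the law of $\Xi$ replaced by the uniform law on $[-1,1]$. Then $\gamma_x\le C\gamma$. Define

$$F_x(m,\omega)=\int f_x(m+\xi,\omega)\,d\gamma_x(\xi).$$

This function is bounded and continuous in $m$. It is smooth, with bounded derivatives, in directions orthogonal to the path indicator. Let $\nabla$ denote the gradient in those directions.

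**Lemma 9.** *For $\varepsilon\le\varepsilon_0$,*

$$Z:=\mathbb E_m\sum_x\|F_x\|^2\ge c,\qquad \mathbb E_m\sum_x\|\nabla F_x\|^2\le Cn\varepsilon.$$

*Proof.* For $\varrho\in\{0,\frac12\}$, couple $\xi,\xi'\sim\gamma_x$ so that $\Xi,\Xi'$ are independent and the orthogonal components have correlation $\varrho$. Let

$$\Gamma_\varrho=\sum_x\mathbb E\,\langle f_x(m+\xi),f_x(m+\xi')\rangle.$$

This coupling has uniformly bounded density relative to the Gaussian coupling with correlation $\varrho$ in *all* directions. The latter does not depend on $x$. Since $|\Xi-\Xi'|\le2$, Lemma 8(3) lets us replace the inner products by $o_x$ at a total cost of $O(\varepsilon)$. By (6), replacing $P^*$ by $P$ costs another $O(\varepsilon)$. For both values of $\varrho$, therefore,

$$\Gamma_\varrho=e^{-2}\,\mathbb E\big[e^{(\Xi+\Xi')/2}\chi(\Xi-\Xi')\big]+O(\varepsilon)=e^{-2}\,\mathbb E_\lambda\left|\frac{\sinh(\frac12+i\lambda)}{\frac12+i\lambda}\right|^2+O(\varepsilon).$$

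The main term is a positive constant, and $Z=\Gamma_0$.

Now expand $\xi^\perp\mapsto\mathbb E_\Xi f_x(m+\xi)$ in Hermite polynomials. This writes $\Gamma_\varrho$ as a power series in $\varrho$ with nonnegative coefficients. The linear coefficient is $n^{-1}\mathbb E_m\sum_x\|\nabla F_x\|^2$. It is at most $2(\Gamma_{1/2}-\Gamma_0)\le C\varepsilon$. ∎

**Few queries force a narrow range.** Let $\mathbb Q$ be the law of $(\omega,m,x)$ obtained by weighting with $|F_x|^2/Z$. By Lemma 8(2), its $(m,x)$-marginal is at most $C\mathbb P$. Define

$$G_v=\mathbb E\Big[\sum_{x\succeq v}|F_x|^2\ \Big|\ \omega,\ \text{labels not below }v\Big],\qquad S_t=\log G_{x_{\le t}}\quad(1\le t\le n),$$

where the expectation uses the original law $\nu$ of the labels. Lemma 8(1) and $\gamma_x\le C\gamma$ give $G_v\le C$. They also give $|F_x|\le C\bar a_x\le C\bar a_v$ for $v\preceq x$, where $\bar a_v=\int a_v(m+\xi,\omega)\,d\gamma$. Like $a_v$, this does not depend on the labels below $v$.

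For $\delta>0$,

$$\mathbb Q(S_t\le2\log\delta)=Z^{-1}\,\mathbb E\sum_{|v|=t}G_v\mathbf 1\{G_v\le\delta^2\}.$$

Nodes with $\bar a_v>\delta$ contribute at most $\delta\,\mathbb E\sum_v\bar a_v\le\delta Q$ to the expectation. The other nodes contribute at most

$$\mathbb E\sum_x|F_x|^2\mathbf 1\{\bar a_{x_{\le t}}\le\delta\}\le C\delta\,\mathbb E\sum_x\bar a_x\le C\delta Q.$$

A union bound over $t$ and integration of the tail yield

$$\mathbb E_{\mathbb Q}\big[\max_tS_t-\min_tS_t\big]\le2\log(nQ)+C.\tag{7}$$

**Accuracy forces a wide range.** Number the edges of the path $1,\dots,n$. For each level $j=1,\dots,h$, partition them into consecutive blocks of length $4^j$. For a block $B$ with quarters $B_1,\dots,B_4$ of length $r$, set

$$V=\frac{\mathbf 1_{B_2}-\mathbf 1_{B_4}}r,\qquad g_i=\frac1r\sum_{e\in B_i}(\log\phi_b)'(m_e),$$

$$Y=\partial_V\log|F_x|^2-g_4,\qquad Y'=Y+g_2,\qquad \eta_B=\|Y\|_{L_2(\mathbb Q)}+\|Y'\|_{L_2(\mathbb Q)}.$$

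Write $\operatorname{avg}$ for the average over a uniform level and a uniform block in it. We claim that

$$\operatorname{avg}\eta_B^2\le C\varepsilon/h.\tag{8}$$

The vectors $V$ of distinct blocks are orthogonal. Each has squared length $2/r$, and its block has weight $4r/n$ within its level. Moreover,

$$\mathbb E_{\mathbb Q}\big(\partial_V\log|F_x|^2\big)^2\le4Z^{-1}\,\mathbb E_m\sum_x\|\partial_VF_x\|^2.$$

Weighted and summed over all levels, these terms total at most $32(nZ)^{-1}\mathbb E_m\sum_x\|\nabla F_x\|^2\le C\varepsilon$. Under $\mathbb P$, the variables $(\log\phi_b)'(m_e)$ on the path are independent, with mean zero and variance $\pi^2/b^2$. Hence $\mathbb E_{\mathbb Q}g_i^2\le C\varepsilon/r$, which also sums to $O(\varepsilon)$ over levels. This proves (8).

Next we differentiate $S_t$ along $V$. For $t\in B_1$, $\partial_VS_t=0$. For $t\in B_3$, the labels in $B_4$ are integrated out in $G_{x_{\le t}}$. In the integral for each leaf below $x_{\le t}$, translate those labels along that leaf's $V$ before differentiating. Since $(\log\nu)'=(\log\phi_b)'-1$, this gives

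$$\partial_VS_t=1+\mathbb E_{\mathbb Q}[Y\mid\mathcal F_t]\qquad(t\in B_3).$$

Here $\mathcal F_t$ is the filtration generated by $\omega$, $x_{\le t}$ and the labels not below $x_{\le t}$.

Let $\operatorname{mid}(B)$ and $\operatorname{osc}(B)$ be the midpoint and length of $[\min_{t\in B}S_t,\max_{t\in B}S_t]$. Put $\Delta_B=\operatorname{mid}(B_3)-\operatorname{mid}(B_1)$. Almost everywhere,

$$\partial_V\Delta_B\ge1-\max_t\big|\mathbb E_{\mathbb Q}[Y\mid\mathcal F_t]\big|.$$

Because $V$ sums to zero, $Y'$ is the logarithmic derivative along $V$ of $|F_x|^2\prod_e\nu(m_e)$, which is proportional to the Lebesgue density of $\mathbb Q$. On each line in direction $V$ this density is $C^1$ with compact support. Where it is positive, continuity of $F_x$ makes every $G_{x_{\le t}}$ positive, so $\Delta_B$ is locally Lipschitz there. We may thus integrate by parts against $\Delta_B$ clipped to $[-a,a]$:

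$$\mathbb E_{\mathbb Q}\big[\mathbf 1\{|\Delta_B|<a\}\,\partial_V\Delta_B\big]=-\mathbb E_{\mathbb Q}\big[\operatorname{clip}_a(\Delta_B)\,Y'\big]\le a\eta_B.$$

Doob's $L_2$ inequality now gives $\mathbb Q(|\Delta_B|<a)\le(a+2)\eta_B$. If $\eta_B\le1/8$, the choice $a=1/(4\eta_B)$ makes this at most $1/2$. In every case, then, $\mathbb E_{\mathbb Q}|\Delta_B|\ge1/(8\eta_B)-1$. By (8) and Jensen's inequality,

$$\operatorname{avg}\mathbb E_{\mathbb Q}|\Delta_B|\ge c\sqrt{h/\varepsilon}-1.\tag{9}$$

**Final bound.** The span of two intervals is at least their average length plus the distance between their midpoints. Apply this to the ranges of $S$ on $B_1,B_3$ and on $B_2,B_4$, and average:

$$\operatorname{osc}(B)\ge\tfrac14\sum_{i=1}^4\operatorname{osc}(B_i)+\tfrac12|\Delta_B|.\tag{10}$$

Iterating over the $h$ levels and using (7) and (9),

$$2\log(nQ)+C\ \ge\ \tfrac h2\big(c\sqrt{h/\varepsilon}-1\big).$$

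Since $\log n=O(h)$, this gives $\log Q\ge c'h^{3/2}\varepsilon^{-1/2}$ for $\varepsilon\le\varepsilon_0$. Taking the largest $h$ with $4^h\le\ell-1$ completes the proof of Theorem 1. ∎

### Proofs of the Corollaries

**Binary sequences.** For the upper bound, group $\lceil\varepsilon^{-1/2}\rceil$ bits into one coordinate. There are at most $2\ell\sqrt\varepsilon$ coordinates, and each query is simulated by $2^{\lceil\varepsilon^{-1/2}\rceil}$ bit queries. The upper bound of Theorem 1, whose proof holds in every dimension at least two, then applies. The signed bound is Theorem 2.

For the lower bound, write each cell of the hard instance in binary. This uses

$$(n+1)\log_2(W+1)\le Cn^2\varepsilon^{-1/2}$$

bits, and each bit query is answered by one query to $p_{s,\beta}$. If $\ell\sqrt\varepsilon$ is at least a large constant $C_1$, we can take $h\ge c\log(2\ell\sqrt\varepsilon)$. Otherwise apply that case with the weaker accuracy $C_1^2/\ell^2$, which lies between $\varepsilon$ and $C_1^2\varepsilon$. ∎

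**RBF kernels.** The upper bound follows by applying sine and cosine random Fourier features to $A_1$, since $K$ is Lipschitz in $d^2$.

For the lower bound, let $\vartheta=1/(2\sigma^2)$ and decompose $z$ as in Lemma 8, without centering. Under the same coupling of tags,

$$\sum_{S\subseteq T}\varrho^{|S|}\langle z_S(s),z_S(s')\rangle=e^{-\vartheta}\prod_{x\in T}\big(1+\varrho(e^{\vartheta o_x}-1)\big)+O(\varepsilon).$$

Both polynomials in $\varrho$ have coefficients whose absolute values sum to $O(1)$. Their difference, truncated at degree $j=\lceil\log_2(1/\varepsilon)\rceil$, is therefore $O(\varepsilon)$ on $[0,\frac12]$. Markov's inequality states that $|P'(0)|\le4j^2\max_{[0,1/2]}|P|$ for polynomials $P$ of degree $j$. So the linear coefficients differ by $O(\varepsilon')$, where $\varepsilon'=\varepsilon\log^2(1/\varepsilon)$.

The overflow rule ensures $|o_x|\le\varepsilon$, so the linear coefficient on the right is $\vartheta e^{-\vartheta}\sum_{x\in T}o_x+O(\varepsilon)$. Thus (5) holds with $\varepsilon'$ for $f_x=(\vartheta e^{-\vartheta})^{-1/2}z_{\{x\}}$. The rest of the proof applies with error bounds $O(\varepsilon')$, and gives $\log Q_K\ge c\,h^{3/2}/\sqrt{\varepsilon'}$. ∎
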